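\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsfonts,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\start}{\noindent{\em Proof. }}
\newcommand{\finish}{\hfill$\square$\bigskip}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\begin{frontmatter}
\title{Coupled iterations for the matrix sign function beat the Pad\'e degree bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
It is proved that the least sum of the degrees of numerator and denominator of an iteration of order $s$ for the sign function drops from $2s-1$ to $s+\lceil (s-1)/n\rceil$ when $n$ sequences are coupled and the order is measured in a weighted distance. The construction also gives scalar polynomial iterations of order at least $s$ and degree at most $(2+\delta)s$, $0<\delta\le1$, which need only $O(\delta^{-1}\log^2 s)$ matrix products. A matching lower bound is proved for a restricted class of evaluation schemes, when the degree allowed is a power of two and $\delta$ lies in a suitable range.
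\end{abstract}
\end{frontmatter}

\section{Introduction}

The sign of a complex number off the imaginary axis is $1$ or $-1$, according to the half plane that contains it, and $\sign(A)$ is the corresponding function of a matrix $A$ without imaginary eigenvalues \cite{higham}. It gives access to spectral projectors and to the polar decomposition. Its polynomial approximations are used in electronic structure calculations \cite{rjl}, in the training of neural networks \cite{polar} and in computations on encrypted data \cite{ckk,llnk}.

Many algorithms for $\sign(A)$ iterate a rational function $a(z)/b(z)$ that fixes $1$ and $-1$. Kenney and Laub \cite{kl} obtained a table of such functions from Pad\'e approximants. Greco, Iannazzo and Poloni \cite{gip} proved that order $s>1$ at both points forces
\begin{equation}\label{eq:gip}
\deg a+\deg b\ge 2s-1,
\end{equation}
and that only the Pad\'e iterations and their reciprocals give equality. Exactly one of these is a polynomial, denoted by $\varphi_{2s-1,0}$. They also observed that a function of larger degree might be cheaper to evaluate. We show how far \eqref{eq:gip} can be lowered by updating several matrices at once, and how much can be saved by exceeding it slightly.

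By a \emph{coupled iteration with $n$ sequences} we mean $x_{k+1}=\Phi(x_k)$, where $\Phi=(a_1,\dots,a_n)/b$ is a rational map of $\C^n$ with two distinct fixed points $P_+,P_-$ at which $b\ne0$. Its \emph{degree sum} is $\max_i\deg a_i+\deg b$, total degrees being understood. To approximate $\sign(z)$ one takes
\[
x_0=\frac{1+z}2P_++\frac{1-z}2P_-,\qquad z_k=\lambda(x_k),
\]
where $\lambda$ is an affine function with $\lambda(P_\pm)=\pm1$. The errors of coupled sequences may have different sizes, so we measure them with suitable exponents. The resulting \emph{weighted order}, defined at the end of this section, is the usual order when $n=1$. Weighted order at least $s$ at $P_+$ and $P_-$ implies that, for some $C>0$ and $0<\vartheta<1$,
\begin{equation}\label{eq:rate}
|z_k-\sign(z)|\le C\vartheta^{s^k}\quad\text{for all $k$ and all $z$ in two discs centered at $\pm1$.}
\end{equation}
By Cauchy's formula, the same rate holds for a matrix with spectrum inside these discs.

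Our iterations act on the hyperplane $t_0+\dots+t_n=1$ of $\C^{n+1}$, which we identify with $\C^n$. Let $d=s+\lceil (s-1)/n\rceil$, expand
\begin{equation}\label{eq:cj}
(t_0+t_1\zeta+\dots+t_n\zeta^n)^d=\sum_{j=0}^{nd}c_j(t)\zeta^j,
\end{equation}
and define $\Psi_{n,s}(t)=(t'_0,\dots,t'_n)$ by
\begin{equation}\label{eq:psi}
t'_i=\sum_{j=si}^{si+s-1}c_j(t)\quad (i<n),\qquad t'_n=\sum_{j=sn}^{nd}c_j(t).
\end{equation}
We take $P_+=(1,0,\dots,0)$ and $P_-=(0,\dots,0,1)$. If $t$ is the law of a random integer, one step adds $d$ independent copies, divides by $s$ and rounds down into $\{0,\dots,n\}$. For $n=1$ this is a majority vote, which is $\varphi_{2s-1,0}$ in the variable $t_0-t_1$. The first new case is $\Psi_{2,3}$, which in the variables $x=t_0$, $y=t_2$ reads
\[
x'=x^2\bigl(4x-3x^2+6(1-x-y)^2\bigr),\qquad
y'=y^2\bigl(4y-3y^2+6(1-x-y)^2\bigr).
\]
It converges cubically with degree sum $4$, whereas \eqref{eq:gip} requires $5$.

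\begin{theorem}\label{thm:degree}
Let $s>1$ and $n\ge1$ be integers.
\begin{enumerate}
\item[\emph{\textbf{C1}}] The least degree sum of a coupled iteration with $n$ sequences and weighted order at least $s$ at $P_+$ and $P_-$ is $s+\lceil (s-1)/n\rceil$. It is attained by $\Psi_{n,s}$.
\item[\emph{\textbf{C2}}] If $n\ge2$ divides $s-1$, then $\Psi_{n,s}$ is the only iteration attaining this minimum, up to an affine change of variables.
\item[\emph{\textbf{C3}}] Every coupled iteration satisfying \eqref{eq:rate} has degree sum at least $s$.
\end{enumerate}
\end{theorem}

Thus $s-1$ sequences reach order $s$ with degree sum $s+1$. By \textbf{C3}, this is within one of the best possible even if nothing but \eqref{eq:rate} is asked. In the case \textbf{C2}, the $2s$ optimal scalar iterations of \cite{gip} give way to a single one, which needs no inversion.

The same idea has a consequence for scalar iterations. As usual, we count matrix products and regard linear combinations as free. Products that do not depend on each other form a \emph{round}. The number of rounds, or multiplicative depth, is a main cost in homomorphic encryption \cite{llnk}. A round at most doubles the degree, so by \eqref{eq:gip} a polynomial of order $s$ needs at least $\lceil\log_2(2s-1)\rceil$ rounds.

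The method of Paterson and Stockmeyer \cite{ps} evaluates $\varphi_{2s-1,0}$ with $O(\sqrt s)$ products; see \cite{sastre} for refinements. The usual way to do better is to compose polynomials of low degree \cite{polar,ckk,llnk,rjl}, which reaches order $s$ with $O(\log s)$ products. However, $j$ iterations of orders $s_i>1$ compose to order $s=\prod s_i$ and degree at least $\prod(2s_i-1)\ge(3/2)^js$. Hence degree $O(s)$ allows only a bounded number of factors. We know of no earlier polynomial iteration with degree $O(s)$ and cost $s^{o(1)}$.

The next theorem gives such an iteration. Its lower bound concerns evaluation schemes of \emph{weighted order} at least $s$, namely those whose order can be checked one round at a time in weighted distances.

\begin{theorem}\label{thm:cost}
Let $s>1$ and $N\ge2s$ be integers, and set $K=\lceil\log_2N\rceil$ and $\eps=1-(2s-1)/N$.
\begin{enumerate}
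\item[\emph{\textbf{E1}}] There is a polynomial $\varphi$ of degree at most $N$ such that
\begin{equation}\label{eq:error}
|\varphi(z)-\sign(z)|\le 2\,|1-z^2|^s(1+|z|)^{N-2s}\qquad(\operatorname{Re}z\ne0),
\end{equation}
and which is evaluated in $K$ rounds with at most $7K^2/\eps$ products. The scheme has rational coefficients and weighted order at least $s$.
\item[\emph{\textbf{E2}}] If $N=2^K$ and $N^{-1/4}\le\eps\le1/32$, then every scheme with $K$ rounds and weighted order at least $s$ uses at least $K^2/(1500\,\eps)$ products.
\end{enumerate}
\end{theorem}

For $N=\lfloor(2+\delta)s\rfloor$ and $0<\delta\le1$ we have $\eps\ge\delta/3$, so \textbf{E1} gives $O(\delta^{-1}\log^2s)$ products. The number of rounds is the least possible whenever $2s-1>2^{K-1}$.

Some limits of these results should be noted. Theorem~\ref{thm:degree} is local, and we do not study numerical stability. We do not improve on composition if the total number of products is the only cost. The lower bounds in \textbf{C1} and \textbf{E2}, and the uniqueness in \textbf{C2}, are proved for weighted order only; in particular, \textbf{E2} is not a bound for arbitrary circuits.

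Several of our tools are classical. The analysis of coupled sequences through componentwise error inequalities is found in Schmidt \cite{schmidt}, and our weights are the monomial valuations of complex dynamics \cite{fj}. Rounding to keep the number of partial sums small is the idea behind approximation schemes for the knapsack problem \cite{ik}. The area estimate in Lemma~\ref{lem:area} is an elementary case of the stability of the Brunn--Minkowski inequality \cite{fije}.

We close the section with the precise definitions. A \emph{weighted distance} from $P\in\C^n$ is a function
\[
V(x)=\max_{1\le i\le n}|e_i(x)|^{1/w_i},
\]
where $e_1,\dots,e_n$ are affine coordinates vanishing at $P$ and $w_1,\dots,w_n$ are positive reals. An iteration has \emph{weighted order at least $s$} at a fixed point $P$ if $V(\Phi(x))=O(V(x)^s)$ as $x\to P$, for some such $V$. The coordinates and the weights at $P_+$ need not be related to those at $P_-$.

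A \emph{scheme with $K$ rounds} is a factorization $\varphi=\Phi_K\circ\dots\circ\Phi_1$ with $\Phi_j:\C^{n_{j-1}}\to\C^{n_j}$, $n_0=n_K=1$ and $\varphi(\pm1)=\pm1$. Round $j$ forms $\pi_j$ products of two affine functions on $\C^{n_{j-1}}$, and each component of $\Phi_j$ is a linear combination of these products plus an affine function. The scheme uses $\sum\pi_j$ products; the storage $n_j$ is unrestricted. Let $P_j^\pm$ be the image of $\pm1$ after $j$ rounds. The scheme has \emph{weighted order at least $s$} if there are weighted distances $V_j^\pm$ from $P_j^\pm$ such that
\[
V_0^\pm=|z\mp1|,\qquad V_K^\pm=|z\mp1|^{1/s},\qquad
V_j^\pm\circ\Phi_j=O(V_{j-1}^\pm)\ \text{ near }P_{j-1}^\pm .
\]

\section{Proof of Theorem \ref{thm:degree}}

We first choose coordinates that suit both fixed points, so that each monomial has a pair of weights. We then find monomials that must occur in the denominator. Comparing their weights gives the lower bound, and the case of equality determines the iteration.

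Given a weighted distance $V$ from $P$, expand a polynomial $f$ in the monomials $e_1^{\mu_1}\cdots e_n^{\mu_n}$. Let $v(f)$ be the least value of $\sum\mu_iw_i$ that occurs, with $v(0)=\infty$. Cauchy's estimates on the polydiscs $\{V\le\rho\}$ show that
\begin{equation}\label{eq:val}
v(f)\ge\nu\quad\Longleftrightarrow\quad f=O(V^\nu)\ \text{ near }P.
\end{equation}

We use twice the following standard form of the Bruhat decomposition. Given two chains of subspaces of a finite-dimensional vector space, there is a basis such that each subspace of either chain is spanned by a subset of the basis. We call such a basis \emph{adapted}. Points of $\mathbb{R}^2$ are compared componentwise, and $\omega$ \emph{dominates} $\omega'$ if $\omega\ge\omega'$.

\begin{lemma}\label{lem:basis}
Let $v_+,v_-$ come from weighted distances from two distinct points $P_+,P_-\in\C^n$. There are a basis $t_0,\dots,t_n$ of the affine functions, an integer $1\le r\le n$ and a set of indices $S\supseteq\{0,\dots,r\}$ with the following properties. Give $t_i$ the weight $\omega_i=(\alpha_i,\beta_i)=(v_+(t_i),v_-(t_i))$, and give a monomial the sum of the weights of its factors.
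\begin{enumerate}
\item[(a)] If a nonzero polynomial $f$ of degree at most $d$ is written as a form of degree $d$ in $t_0,\dots,t_n$, then $(v_+(f),v_-(f))$ is the componentwise minimum of the weights of its monomials.
\item[(b)] We have $\sum_{i\in S}t_i=1$. All the $t_i$ except $t_0$ vanish at $P_+$, and all except $t_r$ vanish at $P_-$.
\item[(c)] Each $\omega_i$ with $i\in S$ dominates one of $\omega_0,\dots,\omega_r$, and
\[
0=\alpha_0<\alpha_1<\dots<\alpha_r,\qquad \beta_0>\beta_1>\dots>\beta_r=0.
\]
\end{enumerate}
\end{lemma}
\start
Take a basis $(t_i)$ of the affine functions adapted to the two chains $\{f:v_\pm(f)\ge\nu\}$. Fix one of the two points. The basis $1,e_1,\dots,e_n$ is also adapted to its chain, so each element of either basis is a combination of elements of the other with no smaller value of $v$. Hence the least weight of the monomials of a form is the same in the two bases. In the second basis it is $v(f)$, which proves (a).

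Rescale the $t_i$ so that $1=\sum_{i\in S}t_i$ for some $S$. The affine functions with $v_+>0$ are those vanishing at $P_+$, and they form a hyperplane. Thus exactly one $t_i$ has $v_+(t_i)=0$, and its index is in $S$. The same holds at $P_-$. The two indices differ, since $n$ independent affine functions cannot vanish at two distinct points. Now choose one index in $S$ for each minimal point of $\{\omega_i:i\in S\}$, and number these indices $0,\dots,r$ by increasing $\alpha_i$. This gives (b) and (c).
\finish

The next lemma rests on a fact due to Haj\'os \cite{hajos}: a nonzero polynomial in $u$ divisible by $(1+u)^h$ has at least $h+1$ terms. (Divide by the lowest power of $u$, differentiate, and use induction on $h$.) We need it in the following form.
\begin{itemize}
\item[(H)] If $C(u)\ne0$ has degree at most $c$, then at most $c$ of the coefficients of $u^0,\dots,u^{h+c}$ in $(1+u)^hC(u)$ vanish.
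\end{itemize}

\begin{lemma}\label{lem:monomial}
In the notation of Lemma~\ref{lem:basis}, let $0\le\ell<s\le m$ be integers, let $g=m-s$, and let $B$ be a form of degree $\ell$ in which $t_r^\ell$ occurs. For each $0\le i<r$, the form $\bigl(\sum_{a\in S}t_a\bigr)^{m-\ell}B$ contains at least one of the monomials
\begin{equation}\label{eq:monomials}
t_i^{s-1-j}t_{i+1}t_r^{g+j}\quad(0\le j\le\ell),\qquad
t_i^{s-j}t_r^{g+j}\quad(1\le j\le\ell).
\end{equation}
\end{lemma}
\start
Put $h=m-\ell\ge1$. If $i+1=r$, set $t_r=1$, $t_i=u$ and the other variables to zero. The form becomes $(1+u)^hC(u)$, with $C(0)\ne0$ and $\deg C\le\ell$. By (H), one of $u^{s-1-\ell},\dots,u^{s-1}$ occurs, and it comes from a monomial of the first kind.

If $i+1<r$, set $t_r=1$, $t_i=u$, $t_{i+1}=y$ and the other variables to zero. Then $B=C_0(u)+yC_1(u)+O(y^2)$, with $C_0(0)\ne0$, $\deg C_0\le\ell$ and $\deg C_1\le\ell-1$. The coefficient of $y$ in $(1+u+y)^hB$ is
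\[
(1+u)^{h-1}\bigl(hC_0+(1+u)C_1\bigr).
\]
If this is not zero, (H) again gives a monomial of the first kind, because $s-1\le m-1$. If it is zero, then $C_1\ne0$, so $\ell\ge1$, and the coefficient of $y^0$ is $-(1+u)^{h+1}C_1/h$. By (H), one of $u^{s-\ell},\dots,u^{s-1}$ occurs in it, which gives a monomial of the second kind.
\finish

\begin{lemma}\label{lem:gap}
Let $\Phi=(a_1,\dots,a_n)/b$ have weighted order at least $s$ at $P_+$ and $P_-$, where $s>1$ is an integer. Put $m=\max_i\deg a_i$ and $\ell=\deg b$, and apply Lemma~\ref{lem:basis} to the two weighted distances. Then either $m+\ell\ge2s-1$, or $m\ge s$ and
\begin{equation}\label{eq:gap}
(s-1)(\alpha_{i+1}-\alpha_i)\le(m+\ell-s)\alpha_r-\ell\alpha_i,\qquad 0\le i<r.
\end{equation}
\end{lemma}
\start
Let $d=\max(m,\ell)$, and write the polynomials $F_i=b\cdot(t_i\circ\Phi)$ as forms of degree $d$. By \eqref{eq:val} and the order assumption, $v_\pm(F_i)\ge s\,v_\pm(t_i)$. Lemma~\ref{lem:basis} then gives
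\begin{equation}\label{eq:support}
\text{every monomial of $F_i$ has weight at least $s\omega_i$,}\qquad b=\sum_{i\in S}F_i.
\end{equation}

On the line through $P_+$ and $P_-$, all the $t_i$ except $t_0$ and $t_r$ vanish. By \eqref{eq:support}, the restrictions of $F_0$ and $F_r$ to this line are divisible by $t_0^s$ and $t_r^s$, respectively. Also, $F_0(P_+)=b(P_+)\ne0$ and $F_r(P_-)=b(P_-)\ne0$. Hence $d\ge s$ and the two restrictions are linearly independent. Their Wronskian is therefore nonzero, and it has zeros of multiplicity at least $s-1$ at $P_+$ and $P_-$.

Suppose that $m\le\ell$. Some nontrivial combination of $t_0$ and $t_r$ vanishes at the origin of $\C^n$. The same combination of $F_0$ and $F_r$ is a combination of $a_1,\dots,a_n$, so it has degree at most $m$. The Wronskian thus has degree at most $m+\ell-1$, and $m+\ell\ge2s-1$.

Suppose that $m>\ell$, so that $m=d\ge s$. If $\ell\ge s$, then $m+\ell\ge2s$. Otherwise, let $B$ be $b$ written as a form of degree $\ell$. The coefficient of $t_r^\ell$ in $B$ is $b(P_-)\ne0$, and $b$ written as a form of degree $m$ is $\bigl(\sum_{a\in S}t_a\bigr)^{m-\ell}B$. So this form contains one of the monomials \eqref{eq:monomials}.

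By \eqref{eq:support}, the weight of that monomial dominates $s\omega_c$ for some $c\le r$. Its second component is smaller than $s\beta_i$, and thus $c\ge i+1$. Comparing first components, for either kind of monomial we get
\[
s\alpha_{i+1}\le(s-1-j)\alpha_i+\alpha_{i+1}+(m-s+j)\alpha_r .
\]
The right-hand side increases with $j$, and $j=\ell$ yields \eqref{eq:gap}.
\finish

\noindent{\em Proof of Theorem~\ref{thm:degree}.}
a) \emph{The construction.} Setting $\zeta=1$ in \eqref{eq:cj} shows that $\Psi_{n,s}$ preserves the hyperplane. At $P_+$ use the coordinates $t_1,\dots,t_n$, giving $t_i$ the weight $i$. At $P_-$ use $t_0,\dots,t_{n-1}$, giving $t_i$ the weight $n-i$. For the resulting distances $V_\pm$,
\[
c_j=O(V_+^{\,j})\ \text{ near }P_+,\qquad c_j=O(V_-^{\,nd-j})\ \text{ near }P_-.
\]
Every $c_j$ in $t'_i$ has $j\ge si$. If $i<n$, it also has
\[
nd-j\ge (n+1)s-1-(si+s-1)=s(n-i).
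\]
Hence $P_\pm$ are fixed and $V_\pm\circ\Psi_{n,s}=O(V_\pm^s)$. The degree sum is at most $d$.

b) \emph{The lower bound.} Summing \eqref{eq:gap} over $i$ and dividing by $\alpha_r$ gives
\begin{equation}\label{eq:sum}
s-1\le r(m+\ell-s)-\frac{\ell}{\alpha_r}\sum_{i<r}\alpha_i\le n(m+\ell-s).
\end{equation}
Since $2s-1\ge s+(s-1)/n$, both cases of Lemma~\ref{lem:gap} give $m+\ell\ge s+(s-1)/n$. This proves \textbf{C1}.

c) \emph{Uniqueness.} Let $n\ge2$ and $m+\ell=s+(s-1)/n$. This is less than $2s-1$, so \eqref{eq:gap} and \eqref{eq:sum} hold, and they must hold with equality. It follows that $r=n$, that $\ell=0$ (because $\alpha_1>0$), and that the $\alpha_i$ are equally spaced. Exchanging $P_+$ and $P_-$ shows that the $\beta_i$ are equally spaced too.

After rescaling we may assume that $b=1$ and $\omega_i=(i,n-i)$. Moreover $t_0+\dots+t_n=1$ and $nm=(n+1)s-1$. A monomial of degree $m$ has weight $(j,nm-j)$ for some integer $j$, and by \eqref{eq:support} it can occur in $F_i$ only if $si\le j\le si+s-1$. These ranges are disjoint, and $\sum F_i=(\sum t_i)^m$ as forms. Hence $F_i$ is the polynomial $t'_i$ of \eqref{eq:psi}, which proves \textbf{C2}.

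d) \emph{The bound without weights.} Let $d=\max(m,\ell)$. As a function of $z$, the output $z_k$ is a quotient $u/w$ of polynomials of degree at most $d^k$. Put $f=u-w$ and $g=u+w$; note that $f\ne0$, since $z_k=-1$ at $z=-1$. Let $\|\cdot\|_\pm$ be the maximum modulus on closed discs around $\pm1$ where \eqref{eq:rate} holds. If $\eta=C\vartheta^{s^k}\le1$, then $\|f\|_+\le\eta\|g\|_+$ and $\|g\|_-\le\eta\|f\|_-$.

By the maximum principle there is a constant $R>1$ such that $\|h\|_\pm\le R^{\deg h}\|h\|_\mp$ for all polynomials $h$. Chaining these inequalities gives $\|f\|_+\le\eta^2R^{2d^k}\|f\|_+$. Thus $C\vartheta^{s^k}\ge R^{-d^k}$ for all large $k$, so $d\ge s$. This proves \textbf{C3}.
\finish

If all the weights at each fixed point are equal, then $r=1$, and the proof gives back $m+\ell\ge2s-1$ for every $n$. The gain over \eqref{eq:gip} is therefore due to errors of different sizes.

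\section{Proof of Theorem \ref{thm:cost}}

For the upper bound we add two random integers at a time, and round after each addition. For the lower bound we attach a planar staircase to each round. The area below it can drop only by $O(\eps)$ over the middle rounds, while a middle round with $\pi_j$ products forces a drop of order $1/\pi_j$.

Put $p=(1+z)/2$ and $q=(1-z)/2$, and fix an integer $n\ge1$. For polynomials $T',T''$ in $\zeta$ of degree at most $n$, with $T'T''=\sum c_l\zeta^l$, define
\[
T'*T''=\sum_{i=0}^n(c_{2i}+c_{2i+1})\zeta^i .
\]
Evaluation and interpolation at $2n+1$ rational points \cite{toom} compute the coefficients of $T'*T''$ in one round of $2n+1$ products.

For $0\le j\le K$ let $\mathcal M_j=\{\lfloor N/2^{K-j}\rfloor,\lceil N/2^{K-j}\rceil\}$. Then $\mathcal M_0\subseteq\{0,1\}$ and $\mathcal M_K=\{N\}$. If $j\ge1$ and $M\in\mathcal M_j$, both $\lfloor M/2\rfloor$ and $\lceil M/2\rceil$ lie in $\mathcal M_{j-1}$. So we may define
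\[
T_{0,0}=1,\qquad T_{0,1}=p+q\zeta^n,\qquad
T_{j,M}=T_{j-1,\lfloor M/2\rfloor}*T_{j-1,\lceil M/2\rceil}.
\]

\begin{lemma}\label{lem:round}
For $M\in\mathcal M_j$, the coefficients $t_0,\dots,t_n$ of $T_{j,M}$ are forms of degree $M$ in $p,q$ with nonnegative coefficients, and their sum is $(p+q)^M$. If $p^{M-h}q^h$ occurs in $t_i$, then
\[
\frac{2^j}{n}\,i\le h\le\frac{2^j}{n}\Bigl(i+\frac j2\Bigr).
\]
\end{lemma}
\start
All the claims hold for $j=0$, and those in the first sentence are preserved by $*$. By induction, the exponent $h$ of $q$ in a monomial of $c_l$ satisfies $2^{j-1}l/n\le h\le2^{j-1}(l+j-1)/n$. Take $l=2i$ and $l=2i+1$.
\finish

We turn to the lower bound. Let $\Delta=\{(x,y):x,y\ge0,\ x+y\le1\}$.

\begin{lemma}\label{lem:sets}
Given a scheme with $K$ rounds and weighted order at least $s$, there are finite sets $Z_0,\dots,Z_K\subset\Delta$ such that
\begin{enumerate}
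\item[(a)] $Z_0=\{(1,0),(0,1)\}$, and every point of $Z_K$ has a coordinate at least $s/2^K$;
\item[(b)] the midpoint of any two points of $Z_{j-1}$, possibly equal, dominates a point of $Z_j$;
\item[(c)] for $j\ge1$, at most $\pi_j$ points of $Z_j$ have $y>1/2$.
\end{enumerate}
\end{lemma}
\start
The points $P_j^+$ and $P_j^-$ are distinct, because their final images are. Apply Lemma~\ref{lem:basis} to $V_j^\pm$. Call a basis element $t_i$ of level $j$ \emph{active} if $i\in S$ and $2^{-j}\omega_i\in\Delta$, and let $W_j$ be the set of these points $2^{-j}\omega_i$. At levels $0$ and $K$ the basis is $p,q$. Hence $W_0=\{(1,0),(0,1)\}$ and $W_K\subseteq\{(s/2^K,0),(0,s/2^K)\}$. Put $Z_0=W_0$.

Let $j\ge1$. Write the polynomials of degree at most $2$ on $\C^{n_{j-1}}$ as quadratic forms in the basis of level $j-1$, and then set the inactive variables to zero. This does not decrease $v_\pm$, where $v_\pm$ of a form is the least weight of its monomials. Let $\tau$ be the sum of the active variables. The constant $1$ becomes $\tau^2$, and an affine function becomes $\tau L$, with $L$ a linear form in the active variables.

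Let $\mathcal Q$ be spanned by all the forms $\tau L$ and by the images of the $\pi_j$ products of round $j$. Choose a basis of $\mathcal Q$ adapted to the chains defined by $v_+$ and $v_-$. Let $Z_j$ consist of the points $2^{-j}(v_+(G),v_-(G))$ that lie in $\Delta$, where $G$ runs over the basis elements occurring in the expansion of $\tau^2$.

If $t_a,t_b$ are active, then $t_at_b$ occurs in $\tau^2$, and hence in one of these $G$. Therefore
\begin{equation}\label{eq:WZ}
\text{the midpoint of two points of $W_{j-1}$ dominates a point of $Z_j$.}
\end{equation}
Next, let $t'_i$, $\omega'_i$ and $S'$ refer to level $j$, and let $F_i\in\mathcal Q$ be the image of $t'_i\circ\Phi_j$. By \eqref{eq:val} and the order assumption, $(v_+(F_i),v_-(F_i))\ge\omega'_i$. Since $\tau^2=\sum_{i\in S'}F_i$, each $G$ occurring in $\tau^2$ occurs in some $F_i$ with $i\in S'$. The basis is adapted, so $(v_+(G),v_-(G))\ge\omega'_i$. Therefore
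\begin{equation}\label{eq:ZW}
\text{every point of $Z_j$ dominates a point of $W_j$.}
\end{equation}
Statements \eqref{eq:WZ} and \eqref{eq:ZW} give (a) and (b). They also show, by induction, that every $W_j$ has a point with $y=0$. In particular $v_-(\tau)=0$.

If (c) failed, then $\pi_j+1$ basis elements would have $v_->2^{j-1}$. The forms $\tau L$ have codimension at most $\pi_j$ in $\mathcal Q$, so some nonzero combination of these elements would equal $\tau L$. Then $v_-(L)=v_-(\tau L)>2^{j-1}$. This is impossible, since every active variable has $v_-\le2^{j-1}$.
\finish

\begin{lemma}\label{lem:area}
Let $0<\eps\le1/32$ and $h=\lceil\log_2(1/\eps)\rceil$. Suppose that $K>2h$ and $s/2^K\ge(1-\eps)/2$. If there are sets as in Lemma~\ref{lem:sets}, then
\[
\sum_{j=h}^{K-h-1}\frac1{\pi_j}\le240\,\eps .
\]
\end{lemma}
\start
Let $U_j$ be the set of points that dominate a point of $Z_j$. By (b), $U_{j+1}$ contains all midpoints of pairs in $U_j$. So the $U_j$ increase, and $U_{j+h}$ contains $\theta X+(1-\theta)Y$ whenever $X,Y\in U_j$ and $\theta\in[0,1]$ is a multiple of $2^{-h}$. For $0\le x\le1$ set
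\[
f_j(x)=\min\{y:(x,y)\in U_j\},\qquad I_j=\int_0^1f_j(x)\,dx .
\]
Each $f_j$ is a nonincreasing step function with $f_j(1)=0$.

We first bound the total drop of $I_j$. Combining the two points of $Z_0$ gives $f_h(x)\le1-x+\eps$. We claim that
\begin{equation}\label{eq:below}
x+y\ge1-4\eps\qquad\text{for }(x,y)\in U_j,\quad j\le K-h.
\end{equation}
It suffices to treat $(x,y)\in Z_j$. Assume $x\le y$; the other case is the same with the coordinates exchanged. For $\theta=1/(1+y-x)\in[1/2,1]$, both coordinates of $\theta(x,y)+(1-\theta)(1,0)$ equal $\frac12-\frac\theta2(1-x-y)$. Rounding $\theta$ to the nearest multiple of $2^{-h}$ changes each by at most $\eps/2$, and gives a point of $U_K$. By (a),
\[
\frac12-\frac\theta2(1-x-y)+\frac\eps2\ge\frac{1-\eps}2,
\]
which implies \eqref{eq:below}. Consequently $I_h-I_{K-h}\le5\eps$.

We now bound the drop in one round. Let $h\le j<K-h$, and let $\hat f_j$ describe the lower boundary of the convex hull of $U_j$ over $[0,1]$. It is convex and piecewise linear, and it equals $f_j$ at the ends of each linear piece $[a,b]$. For $x\in[a,b]$ and $c\in\{a,b\}$, taking midpoints gives
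\[
(f_{j+1}-\hat f_j)\Bigl(\frac{c+x}2\Bigr)\le\frac12(f_j-\hat f_j)(x).
\]
Integrating over both halves of every piece, we get $\int(f_{j+1}-\hat f_j)\le\frac12\int(f_j-\hat f_j)$, that is,
\begin{equation}\label{eq:drop}
I_j-I_{j+1}\ge\frac12\int_0^1(f_j-\hat f_j)\,dx .
\end{equation}

By \eqref{eq:below}, every point of the convex hull with $x\le1/3$ has $y\ge13/24>1/2$. Since $\hat f_j(1)=0$, convexity shows that $\hat f_j$ has slope at most $-3/4$ on $[0,1/3]$. By (c), at most $\pi_j$ points of $Z_j$ have $x\le1/3$, and one of them has $x=0$. So $[0,1/3)$ splits into at most $\pi_j$ intervals on which $f_j$ is constant.

An interval of length $l$ contributes at least $3l^2/8$ to the integral in \eqref{eq:drop}. The lengths add up to $1/3$, so by the Cauchy--Schwarz inequality the integral is at least $1/(24\pi_j)$. Hence $I_j-I_{j+1}\ge1/(48\pi_j)$, and summing over $j$ proves the lemma.
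\finish

\noindent{\em Proof of Theorem~\ref{thm:cost}.}
a) \emph{The polynomial.} Take $n=\lceil K/\eps\rceil$. Let $t_i$ be the coefficients of $T_{K,N}$, and put
\[
E=\sum_{i:\ 2^Ki/n\ge s}t_i,\qquad \varphi=1-2E .
\]
Each of the $K$ rounds applies $*$ at most twice. Since $K\ge2$, the number of products is at most $2K(2n+1)\le4K^2/\eps+6K\le7K^2/\eps$.

By Lemma~\ref{lem:round}, every monomial $p^{N-h}q^h$ of $E$ has $h\ge s$. Since $2^{K-1}<N$, every monomial of $(p+q)^N-E$ has
\[
h<s+\frac{2^{K-1}K}{n}<s+\eps N=N-s+1 .
\]
Thus $E=\sum_h\gamma_h\binom Nhp^{N-h}q^h$, where $0\le\gamma_h\le1$, $\gamma_h=0$ for $h<s$, and $\gamma_h=1$ for $h>N-s$. If $\operatorname{Re}z>0$, then $|q|<|p|$, and
\[
|\varphi(z)-1|\le2\cdot2^N|p|^{N-s}|q|^s=2\,|1-z^2|^s\,|1+z|^{N-2s}.
\]
For $\operatorname{Re}z<0$ the same argument applies to $\varphi+1=2(1-E)$, with $p$ and $q$ exchanged. This proves \eqref{eq:error}.

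b) \emph{The weighted order.} After round $j$, with $0<j<K$, the state consists of the coefficient vectors of the $T_{j,M}$, each lying in the hyperplane $\sum t_i=1$. At $z=1$ every $T_{j,M}$ is a power of $\zeta$, so one of its coefficients is $1$ and the others vanish. The vanishing coefficients serve as coordinates at $P_j^+$. Give each coefficient the weight $\min(s,\mu)$, where $\mu\in[0,\infty]$ is its order of vanishing at $z=1$.

The forms in Lemma~\ref{lem:round} have nonnegative coefficients, so no cancellation occurs when they are added. Hence the weight of a new coefficient is at most the sum of the weights of the two factors, in every term of the convolution that contributes to it. Likewise, in the last round every term contributing to $E$ has total weight at least $s$. In the first round, the weights do not exceed the orders of vanishing. These are the required estimates at $z=1$. The point $z=-1$ is treated in the same way, with $1-E$ in place of $E$. This proves \textbf{E1}.

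c) \emph{The lower bound.} Under the assumptions of \textbf{E2} we have $s/2^K\ge(1-\eps)/2$ and $K\ge20$. Also $h=\lceil\log_2(1/\eps)\rceil\le K/4+1$, so $K-2h\ge2K/5$. Lemmas~\ref{lem:sets} and~\ref{lem:area} and the Cauchy--Schwarz inequality give
\[
\sum_{j=1}^K\pi_j\ge\frac{(K-2h)^2}{240\,\eps}\ge\frac{K^2}{1500\,\eps},
\]
which is \textbf{E2}.
\finish

\begin{thebibliography}{99}
\bibitem{polar} N. Amsel, D. Persson, C. Musco, R. M. Gower, The Polar Express: optimal matrix sign methods and their application to the Muon algorithm, arXiv:2505.16932, 2025.
\bibitem{ckk} J. H. Cheon, D. Kim, D. Kim, Efficient homomorphic comparison methods with optimal complexity, ASIACRYPT 2020; IACR ePrint 2019/1234.
\bibitem{fj} C. Favre, M. Jonsson, Eigenvaluations, Ann. Sci. \'Ec. Norm. Sup\'er. 40 (2007) 309--349.
\bibitem{fije} A. Figalli, D. Jerison, A sharp Freiman type estimate for semisums in two and three dimensional Euclidean spaces, Ann. Sci. \'Ec. Norm. Sup\'er. 54 (2021) 235--257.
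\bibitem{gip} F. Greco, B. Iannazzo, F. Poloni, The Pad\'e iterations for the matrix sign function and their reciprocals are optimal, Linear Algebra Appl. 436 (2012) 472--477; arXiv:1011.1725.
\bibitem{hajos} G. Haj\'os, Solution of Problem 41, Mat. Lapok 4 (1953) 40--41.
\bibitem{higham} N. J. Higham, Functions of Matrices: Theory and Computation, SIAM, Philadelphia, 2008.
\bibitem{ik} O. H. Ibarra, C. E. Kim, Fast approximation algorithms for the knapsack and sum of subset problems, J. ACM 22 (1975) 463--468.
\bibitem{kl} C. Kenney, A. J. Laub, Rational iterative methods for the matrix sign function, SIAM J. Matrix Anal. Appl. 12 (1991) 273--291.
\bibitem{llnk} E. Lee, J.-W. Lee, J.-S. No, Y.-S. Kim, Minimax approximation of sign function by composite polynomial for homomorphic comparison, IACR ePrint 2020/834.
\bibitem{ps} M. S. Paterson, L. J. Stockmeyer, On the number of nonscalar multiplications necessary to evaluate polynomials, SIAM J. Comput. 2 (1973) 60--66.
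\bibitem{rjl} E. H. Rubensson, E. Jarlebring, G. Lorentzon, Recursive expansion of the matrix step function using polynomials of degree eight, arXiv:2606.24701, 2026.
\bibitem{sastre} J. Sastre, Efficient evaluation of matrix polynomials, Linear Algebra Appl. 539 (2018) 229--250.
\bibitem{schmidt} J. W. Schmidt, On the R-order of coupled sequences, Computing 26 (1981) 333--342.
\bibitem{toom} A. L. Toom, The complexity of a scheme of functional elements realizing the multiplication of integers, Dokl. Akad. Nauk SSSR 150 (1963) 496--498.
\end{thebibliography}

\end{document}
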